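\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Regret Bound for\\ Multi-platform Budget Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An advertiser with budget $B$ takes part in $T$ rounds of auctions on $m$ platforms,
choosing among $n$ bids on each, without knowing the distributions of prices or values.
The main theorem of Avadhanula, Colini-Baldeschi, Leonardi, Sankararaman and Schrijvers
\cite{ACLSS} bounds the regret of a primal-dual algorithm for this problem by
$\OPT\sqrt{mn/B}+\sqrt{mn\,\OPT}$, up to constant and logarithmic factors. We give a
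short proof that quotes no result on bandits, online learning or duality. It telescopes
one potential, and it compares every confidence bound directly with an average that the
algorithm ends up observing. The constants are explicit, and no term is of larger order
than in the original analysis. The proof also repairs the step size, which has to depend
on $m$ when platforms greatly outnumber bids. Two examples show that this algorithm needs
both the repair and a logarithmic factor.
\end{abstract}

\section{Introduction}

An online advertising campaign often draws on one budget to buy impressions on several
platforms. Prices and values differ between platforms and are learned only by bidding.
The bidder must therefore explore, and also pace its spending over the campaign.

Avadhanula et al.\ \cite{ACLSS} treat this as a problem of \emph{bandits with knapsacks}
(BwK) whose arms are the $n^m$ bid vectors. They adapt the primal-dual algorithm of
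Badanidiyuru, Kleinberg and Slivkins \cite{BKS}. Their main result
\cite[Theorem 3.3]{ACLSS} is the regret bound
\begin{equation}\label{eq:source}
\tilde O\left(\OPT_{LP}\sqrt{mn/B}+\sqrt{mn\,\OPT}\right)\qquad (B>mn),
\end{equation}
where $\OPT$ is the value of the best dynamic policy and $\OPT_{LP}$ is that of its
linear relaxation. The bound involves $mn$ in place of $n^m$, and it has no $\sqrt T$ term.

Their proof builds a reward-weighted average of dual vectors and runs it through a chain
of inequalities with two error terms. It imports the regret theorem for Hedge, a
concentration theorem for empirical confidence radii, and two estimates of accumulated
error that \cite{BKS} proves for one observed arm per round. In this paper we prove the
theorem from first principles.

\paragraph{Modeling Choices.}
We keep the model, the benchmark and the algorithm of \cite{ACLSS}. Two points in their
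statement need care.

First, \eqref{eq:source} is printed there with $O$ in place of $\tilde O$. The last
displays of their proof carry a factor $\sqrt{C_{rad}}$ and an additive term
$C_{rad}\,mn\ln T$, where $C_{rad}=\Theta(\log mnT)$. Our bound has exactly these
logarithms. With all logarithms deleted, the statement about this algorithm is false
(Theorem~\ref{thm:log}).

Second, their proof applies Hedge for payoffs in $[0,1]$, although one round can cost $m$.
We analyze every step size. The printed one gives \eqref{eq:source} when
$m\le C_{rad}\,n$, but can fail for larger $m$ (Theorem~\ref{thm:step}). Dividing it by
$\sqrt m$ gives \eqref{eq:source} for all $m$.

\subsection{Overview of Contributions}

\begin{itemize}
\item \textbf{Error analysis in hindsight.} The analyses in \cite{BKS,AD} go from
confidence bounds to expected totals, and then from expected totals to realized ones. We
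never form the expected totals of the algorithm. After taking square roots, the triangle
inequality places each running average near the \emph{final} average of the same bid on
the same platform. Summed over all uses, the final averages equal the realized totals
exactly. One calculation thus handles rewards and costs on all platforms
(Claim~\ref{cl:error}).

\item \textbf{One potential.} In each round, the estimated reward pays for the growth of
the logarithm of the total weight (Claim~\ref{cl:potential}). No error term enters this
step. It replaces the averaged dual vector, the chain of inequalities and the appeal to
Hedge.

\item \textbf{Lower bounds.} Section~\ref{sec:lower} contains the two examples announced
above. They justify our reading of the theorem and play no part in its proof.
\end{itemize}

\subsection{Additional Related Work}

\paragraph{Bandits with knapsacks.}
The closest proofs are those of \cite{ACLSS} and \cite{BKS}. From \cite{BKS} we keep the
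linear relaxation, the separation of pacing from estimation, and the summation of radii
by Cauchy--Schwarz. A correction to the relaxation for the last round also appears in
Flajolet and Jaillet \cite{FJ}. Agrawal and Devanur \cite{AD} obtain the bound of
\cite{BKS} by solving an optimistic linear program with a reduced budget. Sankararaman
and Slivkins \cite{SS} extend that method to semi-bandits using negatively correlated
rounding. In our setting their bound has an extra $\sqrt{mnT}$ term and needs a budget of
at least that order. Sarkar and Sinha \cite{SaSi} give a compact Lyapunov analysis for
constrained contextual bandits, which allows overspending and has bounds polynomial in $T$.

\paragraph{Potentials and tail bounds.}
Charging the growth of a sum of exponential weights to the objective is the classical
method of Young \cite{Young} and of Garg and K\"onemann \cite{GK} for packing problems.
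It also underlies the analysis of Hedge. Claim~\ref{cl:potential} is this method applied
to confidence bounds. The square-root form of the Chernoff bound, which we rederive in
Claim~\ref{cl:clean}, goes back to Okamoto \cite{Okamoto} in the binomial case.

\section{Multi-platform Bidding with Unknown Valuations}\label{sec:model}

The available bids are $b_1,\dots,b_n\in[0,1]$. In each round $t\le T$ the advertiser
places one bid on each platform $i\in[m]$. The platform draws a price $p_t(i)\sim P(i)$
and a value $v_t(i)\sim V(i)$, both in $[0,1]$. All draws are independent. If the bid is
at least the price, the advertiser observes a reward $v_t(i)$ and a cost $p_t(i)$.
Otherwise both are zero.

Call a pair (platform, bid) an \emph{atom}, and let $K=mn$ be the number of atoms. An
\emph{arm} $x$ consists of one atom per platform. Its reward and cost are the sums over
its atoms, with means $\bar r_x$ and $\bar c_x$.

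Play stops at the first round $\tau$ in which the total cost exceeds $B$. We set
$\tau=T+1$ if there is no such round. Let $\REW$ and $C\le B$ be the total reward and
cost of the algorithm in rounds $t<\tau$. Let $\OPT\le mT$ be the supremum of the expected
reward over policies that know the distributions. The regret is $\OPT-\E[\REW]$. We give
the algorithm no credit for round $\tau$, and the proof holds whether or not $\OPT$ gets
such credit. It therefore covers the convention of \cite{ACLSS}, which counts that round.

We assume $B\le mT$. A larger budget cannot be spent, and we then run the algorithm with
budget $mT$. This preserves \eqref{eq:source}, since $\OPT\sqrt{K/(mT)}\le\sqrt{K\,\OPT}$.

\section{Discrete Bid Spaces}\label{sec:discrete}

The value $\OPT_{LP}$ is the maximum of $\sum_x\xi_x\bar r_x$ over $\xi\ge0$ with
$\sum_x\xi_x\bar c_x\le B$ and $\sum_x\xi_x\le T$. We use a version that allows for the
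last round.

\begin{claim}\label{cl:lp}
There is a vector $\xi\ge0$ with
\[
\sum_x\xi_x\bar r_x\ge\OPT,\qquad \sum_x\xi_x\bar c_x\le B+m,\qquad \sum_x\xi_x\le T.
\]
In particular, $\OPT\le2\,\OPT_{LP}$ if $B\ge m$.
\end{claim}

\begin{proof}
Given a policy, let $\xi_x$ be the expected number of rounds $t\le\min\{\tau,T\}$ in which
it plays $x$. Whether a round is played, and with which arm, is settled before its draws.
So these rounds have expected reward $\sum_x\xi_x\bar r_x$ and expected cost
$\sum_x\xi_x\bar c_x$, and their cost never exceeds $B+m$. Now maximize
$\sum_x\xi_x\bar r_x$ over the compact set given by the last two constraints. If $B\ge m$,
then $\xi/2$ is feasible for $\OPT_{LP}$.
\end{proof}

Fix $\gamma\ge8\ln(2KT)$, which is the parameter $C_{rad}$, and put $w_k=\sqrt{\gamma/k}$.
An atom that has been used $k$ times, with average reward $\hat r$ and average cost
$\hat c$, has the confidence bounds
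\[
u=\hat r+w_k\sqrt{\hat r}+w_k^2,\qquad
\ell=\max\bigl\{0,\ \hat c-w_k\sqrt{\hat c}-w_k^2\bigr\}.
\]
Let $u_t(x)$ and $\ell_t(x)$ be their sums over the atoms of $x$ at the start of round $t$.
Algorithm~\ref{alg} is that of \cite{ACLSS}, with its parameter $\epsilon$ written as
$e^\eta-1$.\footnote{We read three details as in \cite{BKS}. The radii use observed
averages, since the means are unknown. Lower bounds are truncated at zero. Each weight is
updated from its own previous value.}

\begin{algorithm}[ht]
\caption{Primal-dual bidding \cite{ACLSS} with step size $\eta>0$}\label{alg}
\begin{algorithmic}
\STATE In rounds $t=1,\dots,n$, bid $b_t$ on every platform.
\STATE Set $\lambda_{n+1}(1)=\lambda_{n+1}(2)=1$.
\FOR{$t=n+1,n+2,\dots$ until play stops}
\STATE Let $D_t(x)=\lambda_t(1)\,\ell_t(x)+\lambda_t(2)\,B/T$.
\STATE Play an arm $x_t$ that maximizes $u_t(x)/D_t(x)$.
\STATE Set $\lambda_{t+1}(1)=\lambda_t(1)\,e^{\eta\ell_t(x_t)}$ and
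$\lambda_{t+1}(2)=\lambda_t(2)\,e^{\eta B/T}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each round takes polynomial time, by the usual parametric treatment of a ratio. The
largest ratio is the root $\theta$ of the piecewise linear equation
\begin{equation}\label{eq:theta}
\sum_{i}\max_{j}\bigl(u_{ij}-\theta\lambda_t(1)\ell_{ij}\bigr)=\theta\lambda_t(2)B/T,
\end{equation}
where $(i,j)$ indexes the atoms. There are at most $K$ pieces, and the best arms are those
that attain every inner maximum.

\subsection{Analysis of the algorithm}

We may assume $B\ge K$ and $T\ge n$, since otherwise the bound of Theorem~\ref{thm:main}
is at least $\OPT$. Then $\tau>n$. The estimated reward and cost of the run are
\[
U=\sum_{n<t<\tau}u_t(x_t),\qquad L=\sum_{n<t<\tau}\ell_t(x_t).
\]

Give each atom its own list of $T$ independent (reward, cost) outcomes, and let its $k$-th
use read the $k$-th entry. This does not change the law of the run. We get $2K$ sequences,
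one of rewards and one of costs for each atom. Call the run \emph{clean} if every sequence,
with mean $\mu$ and running averages $\hat\mu_k$, satisfies
\begin{equation}\label{eq:clean}
\bigl|\sqrt{\hat\mu_k}-\sqrt\mu\bigr|\le w_k/2\qquad\text{for all }k\le T.
\end{equation}
This implies $|\hat\mu_k-\mu|\le w_k\sqrt{\hat\mu_k}+w_k^2/4$. Hence in a clean run
$u_t(x)\ge\bar r_x$ and $\ell_t(x)\le\bar c_x$ for every arm $x$.

\begin{claim}\label{cl:clean}
The run is clean with probability at least $1-1/(KT)$.
\end{claim}

\begin{proof}
Let $S=k\hat\mu_k$ and $M=k\mu$. We may assume $M>0$. For $z>0$ and $y\in[0,1]$, convexity
gives $z^y\le1+y(z-1)$, so $\E[z^S]\le e^{M(z-1)}$. Take $z=\sqrt{s/M}$. Markov's
inequality bounds $\Pr[S\ge s]$ for $s>M$, and $\Pr[S\le s]$ for $0<s<M$, by
\[
e^{M(z-1)}z^{-s}\le e^{M(z-1)+s(1/z-1)}=e^{-(\sqrt s-\sqrt M)^2}.
\]
So $|\sqrt S-\sqrt M|>\sqrt\gamma/2$ has probability at most
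$2e^{-\gamma/4}\le2(2KT)^{-2}$. Sum over the $2K$ sequences and the $T$ values of $k$.
\end{proof}

The next claim says that using up either money or time earns estimated reward at nearly
the rate $\OPT/B$.

\begin{claim}\label{cl:potential}
Let $Z=\max\{L,\ (\tau-1-n)B/T\}$. In a clean run,
\[
U\ge e^{-\eta m}\,\frac{\OPT}{B+m}\left(Z-\frac{\ln2}{\eta}\right).
\]
\end{claim}

\begin{proof}
Let $W_t=\lambda_t(1)+\lambda_t(2)$. Both $\ell_t(x_t)$ and $B/T$ lie in $[0,m]$, where
$e^{\eta y}-1\le\eta e^{\eta m}y$. Hence
\[
\ln\frac{W_{t+1}}{W_t}\le\frac{W_{t+1}-W_t}{W_t}\le\eta e^{\eta m}\,\frac{D_t(x_t)}{W_t}.
\]
Since $x_t$ has the largest ratio, the vector $\xi$ of Claim~\ref{cl:lp} gives
\[
\OPT\le\sum_x\xi_xu_t(x)\le\frac{u_t(x_t)}{D_t(x_t)}\sum_x\xi_xD_t(x)
\le\frac{u_t(x_t)}{D_t(x_t)}\,(B+m)W_t.
\]
Multiply the two displays and sum over $n<t<\tau$. We obtain
$\OPT\cdot\ln(W_\tau/2)\le\eta e^{\eta m}(B+m)\,U$. Finally, $W_\tau\ge e^{\eta Z}$.
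\end{proof}

It remains to compare the estimates with what was actually earned and spent.

\begin{claim}\label{cl:error}
In a clean run,
\[
U\le\REW+6\sqrt{\gamma K\,\REW}+3\gamma K\ln(eT),\qquad L\ge C-K-8\sqrt{\gamma KC}.
\]
\end{claim}

\begin{proof}
Fix an atom and one of its two sequences. Suppose the atom is used $N$ times before round
$\tau$, and these $N$ entries sum to $S$. Put $h=\sqrt{S/N}\le1$. Applying \eqref{eq:clean}
at $k$ and at $N$ gives $|\sqrt{\hat\mu_k}-h|\le w_k$ for all $k\le N$. Therefore
\[
|\hat\mu_k-h^2|+w_k\sqrt{\hat\mu_k}+w_k^2\le3hw_k+3w_k^2.
\]
For rewards, the upper bound after $k$ uses is thus at most $h^2+3hw_k+3w_k^2$. For costs,
the lower bound is at least $h^2-4hw_k$: use the display if $h\ge3w_k$, and $\ell\ge0$
otherwise.

The atom contributes its bounds for $k=1,\dots,N-1$ to $U$ and $L$. Over this range,
\[
S-1\le\sum_kh^2\le S,\qquad \sum_khw_k\le2h\sqrt{\gamma N}=2\sqrt{\gamma S},\qquad
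\sum_kw_k^2\le\gamma\ln(eT).
\]
Now add over the $K$ atoms. The totals $S$ add up to $\REW$ or to $C$, and
$\sum\sqrt S\le\sqrt{K\sum S}$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eta>0$, the regret of Algorithm~\ref{alg} is at most
\[
\OPT\left(\eta m+\frac1{\eta B}+10\sqrt{\frac{\gamma mn}{B}}\right)
+6\sqrt{\gamma mn\,\OPT}+4\gamma mn\ln(eT).
\]
For $\gamma=\Theta(\log(2mnT))$ and $\eta=\Theta(1/\sqrt{mB})$, the regret satisfies
\eqref{eq:source}. The same holds for the choice $e^\eta-1=\sqrt{(\ln2)/B}$ of
\cite{ACLSS} whenever $m\le\gamma n$.
\end{theorem}

\begin{proof}
Consider a clean run. Either $\tau=T+1$, or $B-m<C\le B$. Using Claim~\ref{cl:error} in
the second case, we have in both cases
\[
\frac ZB\ge1-\frac nT-\frac{m+K}{B}-8\sqrt{\frac{\gamma K}{B}}.
\]
Insert this in Claim~\ref{cl:potential}. Since $e^{-\eta m}B/(B+m)$ lies between
$1-\eta m-m/B$ and $1$, and $(2m+K)/B\le3K/B\le2\sqrt{\gamma K/B}$, we get
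\[
U\ge\OPT\left(1-\delta-\frac nT\right),\qquad\text{where }
\delta=\eta m+\frac1{\eta B}+10\sqrt{\frac{\gamma K}{B}}.
\]
Bound $U$ by Claim~\ref{cl:error} and take expectations. By Claim~\ref{cl:clean} and
Jensen's inequality,
\[
\OPT\left(1-\delta-\frac nT-\frac1{KT}\right)
\le\E[\REW]+6\sqrt{\gamma K\,\E[\REW]}+3\gamma K\ln(eT).
\]
The bound follows, because $\E[\REW]\le\OPT\le mT$ and $K+1\le\gamma K$.

For both stated step sizes, $\delta=O(\sqrt{\gamma K/B})$. The regret is also at most
$\OPT$, so the last term of the bound can be replaced by
$\min\{\OPT,4\gamma K\ln(eT)\}\le2\sqrt{\gamma K\,\OPT\ln(eT)}$. Together with
$\OPT\le2\,\OPT_{LP}$, this gives \eqref{eq:source}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The two results of this section concern Algorithm~\ref{alg} with
$\gamma=\Theta(\log(2mnT))$, as $T\to\infty$. In both, the bids are $\{0,1\}$, all prices
equal $1$, and the values are deterministic. The first shows that the factor $\sqrt\gamma$
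in front of $\sqrt{mn\,\OPT}$ is necessary.

\begin{theorem}\label{thm:log}
There are instances on which the regret is $\Omega(\gamma)$ for every step size, while
$\OPT_{LP}\sqrt{mn/B}+\sqrt{mn\,\OPT}=O(\sqrt\gamma)$.
\end{theorem}

\begin{proof}
Take $m=1$, $B=T$ and value $\gamma/T$, so that $\OPT=\OPT_{LP}=\gamma$. Let $N_0$ and
$N_1$ count the uses of the two bids so far. Bid $0$ has $u=\gamma/N_0$ and $\ell=0$,
while bid $1$ has $u\le3\gamma/N_1$. After the initial rounds, bid $1$ is therefore chosen
only when $N_1\le3N_0$. At the end $N_0\ge(T-1)/4$, and the regret is $N_0\gamma/T$.
\end{proof}

The second shows that the printed step size can make the weights oscillate so strongly
that a constant fraction of the reward is lost.

\begin{theorem}\label{thm:step}
Let $e^\eta-1=\sqrt{(\ln2)/B}$, and break ties in \eqref{eq:theta} toward the lower bid.
There are instances on which the regret is $\Omega(B)$, while \eqref{eq:source} is $o(B)$.
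\end{theorem}

\begin{proof}
Let $T$ be a multiple of $6$, $m=T^3$ and $B=mT/3$. Then $\eta m=\Theta(T)$. Half of the
platforms are \emph{good}, with value $1$, and the others have value $1/2$. Thus
$B=\OPT_{LP}\le\OPT\le B+m$, and \eqref{eq:source} is $\tilde O(B/\sqrt T)$.

By \eqref{eq:theta} and induction, all platforms in one half receive the same bid. Call a
round \emph{normal} if every atom played in it has been used at least $\sqrt T$ times
before. All but $O(\sqrt T)$ rounds are normal. In a normal round, the confidence bounds
of the atoms played are within $o(1)$ of their means.

With $q_t=\lambda_t(1)/\lambda_t(2)$, the algorithm maximizes $u_t(x)/(q_t\ell_t(x)+m/3)$.
For large $T$, a normal round behaves as follows.
\begin{itemize}
\item If $q_t\ge T^2$, it buys nothing. Buying nothing has ratio at least $3\gamma/T$,
whereas a purchase would have ratio $O(T^{-2})$.
\item If $q_t\le T^{-2}$, it buys everything. All denominators are $(1+o(1))m/3$. Buying
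everything has numerator at least $3m/4$, whereas any other choice would have numerator
at most $(1/2+o(1))m$.
\end{itemize}
Suppose that rounds $t,t+1,t+2$ are normal and round $t$ buys exactly the good half. Then
$|\ln q_t|\le2\ln T$, so $\ln q_{t+1}=(1/6+o(1))\eta m$ and round $t+1$ buys nothing.
Hence $\ln q_{t+2}=(-1/6+o(1))\eta m$, and round $t+2$ buys everything.

The reward of a round minus $5/6$ of its cost equals $m/12$ if it buys exactly the good
half. It equals $-m/12$ if the round buys everything, and is at most $0$ otherwise. We have
matched all but $O(\sqrt T)$ rounds of the first kind with distinct rounds of the second.
So $\REW\le5B/6+O(m\sqrt T)=(5/6+o(1))B$.
\end{proof}

\section{Conclusion}

The regret bound of \cite{ACLSS} for discrete bids follows from one tail inequality, one
telescoping sum and a comparison with final averages. With a step size of order
$1/\sqrt{mB}$ it holds for any number of platforms. Theorem~\ref{thm:log} rules out a
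bound free of logarithms for this algorithm. We do not address whether another algorithm
attains one.

\end{document}
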